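# Characterizations of the Bishop–Phelps property in Fréchet spaces via quasi interior and applications to improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the real Fréchet spaces $Y$ in which the Bishop–Phelps theorem holds for all bounded closed convex sets. They are exactly those for which $Y^{**}/Y$ admits a continuous norm. Every other Fréchet space contains a bounded closed convex set, with more than one point, which equals its quasi relative interior. We also characterize the closed convex sets, bounded or not, all of whose closed convex subsets obey the theorem. Furthermore, let $K$ be a closed normal cone with nonempty quasi interior. We prove that no $K$-bounded closed convex improvement set equals its quasi interior if and only if $Y^{**}/Y$ admits a continuous norm and $K$ meets some neighbourhood of zero in a bounded set. For such cones, the same condition is necessary and sufficient for every vector optimization problem with a closed, convex and $K$-bounded upper image to have a solvable linear scalarization.

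**Keywords** Bishop–Phelps theorem · Fréchet spaces · Quasi interior · Improvement sets · Scalarization

## 1 Introduction

Linear scalarization is a basic tool of convex vector optimization. It has been developed for exact and approximate solutions together by means of improvement sets, which were introduced by Chicco et al. [1] and studied in locally convex spaces by Gutiérrez et al. [2].

When the ordering cone $K$ has empty interior, one uses the quasi interior or the quasi relative interior, see [3–5]. Xia, Zhang and Zhao [6] scalarized the weak $E$-efficient points $\bar y$ defined in this way, assuming among other things that $\operatorname{cone}(F(S)-\bar y+E)$ is closed. They asked whether closedness can be removed, and whether there is a hypothesis independent of $\bar y$. Further optimality conditions were given by Gutiérrez [7]. Now a feasible value minimizes a nonzero positive functional exactly when it lies outside the quasi interior of the convex upper image $F(S)+K$. So a more basic question lies behind those of [6]. Can a closed upper image equal its quasi interior, so that no point at all can be scalarized?

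In Banach spaces this is excluded by the theorem of Bishop and Phelps [8]. Klee [9] showed that their theorem does not extend to general locally convex spaces. Peck [10] constructed a bounded closed convex set without support points in the product of any sequence of nonreflexive Banach spaces. Incomplete normed spaces were treated by Borwein and Tingley [11] and by Fonf [12]. Thus, among Fréchet spaces, the theorem for bounded sets holds in Banach spaces, holds trivially in reflexive spaces, and fails in Peck's products. To our knowledge, no necessary and sufficient condition has been known.

In this paper, we prove that the condition is the existence of a continuous norm on $Y^{**}/Y$ (Theorem 3.2). We also give a version for the subsets of an arbitrary closed convex set in a Fréchet space (Theorem 3.1), and a version for $K$-bounded closed convex improvement sets, where $K$ is a closed normal cone with nonempty quasi relative interior (Theorem 3.3). In Sect. 4 we apply these results to problems with closed, convex and $K$-bounded upper images.

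## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a real Fréchet space with strong dual $Y^*$ and strong bidual $Y^{**}$. All seminorms on $Y$ are assumed continuous. An increasing sequence of seminorms is *fundamental* if every seminorm is dominated by one of its terms. For a seminorm $p$, let $Y_p$ be the completion of $Y/\ker p$, and let $\pi_p:Y\to Y_p$ be the canonical map.

We use the following standard facts, see [13]. The topology of $Y^{**}$ is given by the seminorms
$$p^{**}(z)=\sup\{z(\mu)\mid \mu\in Y^*,\ |\mu|\le p\},$$
and $Y$ is closed in $Y^{**}$. Bounded subsets of $Y$ are relatively weak\* compact in $Y^{**}$, and every $z\in Y^{**}$ lies in the weak\* closure of a bounded convex subset of $Y$. Put
$$\tilde p(z)=\inf_{y\in Y}p^{**}(z-y).$$
Then $Y^{**}/Y$ admits a continuous norm if and only if some $\tilde p$ is positive on $Y^{**}\setminus Y$.

For a nonempty convex set $C\subset Y$, let $\sigma_C(\mu)=\sup_C\mu$ and
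$$\operatorname{qi}C=\{y\in C\mid \operatorname{cl}\operatorname{cone}(C-y)=Y\},$$
$$\operatorname{qri}C=\{y\in C\mid \operatorname{cl}\operatorname{cone}(C-y)\text{ is a linear subspace}\}.$$
A point of $C$ lies outside $\operatorname{qi}C$ if and only if it maximizes a nonzero $\mu\in Y^*$ over $C$. It lies outside $\operatorname{qri}C$ if and only if $\mu$ can be taken nonconstant on $C$. If $\operatorname{qi}C\neq\emptyset$, then $\operatorname{qi}C=\operatorname{qri}C$, see [5].

For a convex cone $K$, let $K^+=\{\mu\in Y^*\mid\mu\ge0\text{ on }K\}$. The cone is *normal* if the topology of $Y$ is given by seminorms that are monotone on $K$. Of normality we use only its consequence $Y^*=K^+-K^+$, see [13, Chap. V]. We call $K$ *locally bounded* if $K\cap\{p\le1\}$ is bounded for some seminorm $p$.

**Definition 2.1** [1, 2, 14] A nonempty set $E\subset Y$ is an *improvement set* with respect to $K$ if $0\notin E$ and $E+K=E$. A set $E$ is *$K$-bounded* if for every seminorm $p$ there is $t>0$ with $E\subset\{p\le t\}+K$.

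**Definition 2.2** For a nonempty closed convex set $C$, consider the two Bishop–Phelps properties:

* **(BP1)** $C\setminus\operatorname{qri}C$ is dense in the boundary of $C$ relative to its closed affine hull;
* **(BP2)** every $\mu\in Y^*$ bounded above on $C$ is a strong limit of functionals attaining their supremum on $C$.

We call $C$ *supportless* if $C=\operatorname{qri}C$ and $C$ is not an affine subspace.

**Remark 2.1** A supportless set has neither property. Its relative boundary is nonempty by connectedness, so (BP1) fails. Separating it from another point of its closed affine hull gives a nonconstant functional bounded above on it. All functionals attaining their supremum are constant on it, so (BP2) fails.

**Definition 2.3** A seminorm $p$ *controls* a set $A\subset Y$ if every $p$-Cauchy sequence in $A$ has a weak cluster point in $Y$.

If $p$ controls $A$, so does every larger seminorm.

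**Lemma 2.1** [8] *In a Banach space, the support points of a nonempty closed convex set are dense in its boundary, and the set has* (BP2).

**Lemma 2.2** [4, Theorem 2.19] *Every nonempty separable closed convex subset of $Y$ has nonempty quasi relative interior.*

The next lemma is a form of a classical selection argument of James [15].

**Lemma 2.3** *Let $z\in Y^{**}\setminus Y$ lie in the weak\* closure of each of the sets $B_1,B_2,\ldots\subset Y$. Then there are $x_j\in B_j$, a seminorm $q$ and $g_i\in Y^*$ such that*
$$|g_i|\le q,\qquad g_i(x_j)=0\ \ (j<i),\qquad g_i(x_j)\ge1\ \ (j\ge i).$$
*The sequence $(x_j)$ has no weak cluster point in $Y$.*

*Proof* Choose $q$ with $\tilde q(z)>1$. Suppose $x_l,g_l$ have been chosen for $l<i$, with $z(g_l)>1$, and let $L=\operatorname{span}\{x_l\mid l<i\}$. The distance formula for a finite-dimensional subspace of $Y_q^{**}$ gives
$$\sup\{z(g)\mid |g|\le q,\ g|_L=0\}=\inf_{y\in L}q^{**}(z-y)>1 .$$
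Choose such a $g_i$ with $z(g_i)>1$, and then $x_i\in B_i$ with $g_l(x_i)>1$ for $l\le i$.

Let $g$ be a pointwise cluster point of $(g_i)$. Then $|g|\le q$ and $g(x_j)=0$ for all $j$. A weak cluster point $x$ of $(x_j)$ would satisfy $g(x)=0$ and $g_i(x)\ge1$ for all $i$, which is impossible. □

**Lemma 2.4** *The space $Y^{**}/Y$ admits a continuous norm if and only if a single seminorm controls all bounded subsets of $Y$.*

*Proof* Let $\tilde p$ be positive outside $Y$. A bounded $p$-Cauchy sequence $(x_j)$ has a weak\* cluster point $z\in Y^{**}$, and $p^{**}(z-x_j)\to0$. Hence $z\in Y$.

Conversely, let $p$ control all bounded sets, and suppose $\tilde p(z)=0$ for some $z\notin Y$. Take a bounded convex set $B\subset Y$ whose weak\* closure contains $z$, and $y_j\in Y$ with $p^{**}(z-y_j)<1/j$. Let $\mu_1,\dots,\mu_r\in Y^*$. By the dual formula for the distance to a convex set in $Y_p\times\mathbb R^r$, there are $\varphi\in Y^*$ with $|\varphi|\le p$ and $s_i\in[-1,1]$ such that
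$$\inf_{x\in B}\Big[p(x-y_j)+\sum_i|\mu_i(x)-z(\mu_i)|\Big]=\inf_{x\in B}\Big[\varphi(x-y_j)+\sum_is_i\big(\mu_i(x)-z(\mu_i)\big)\Big].$$
The right side is at most $z(\varphi)-\varphi(y_j)<1/j$. Since the $\mu_i$ are arbitrary, $z$ lies in the weak\* closure of $B_j=\{x\in B\mid p(x-y_j)<1/j\}$. Lemma 2.3 gives $x_j\in B_j$ with no weak cluster point. But $(x_j)$ is bounded, and it is $p$-Cauchy because $p^{**}(z-x_j)<2/j$. This is a contradiction. □

**Remark 2.2** The condition in Lemma 2.4 says that some $\pi_p$ is Tauberian, in the sense introduced for Banach spaces by Kalton and Wilansky [16]. The link between Tauberian operators and closed images of convex sets was studied by Neidinger and Rosenthal [17]. It underlies the sufficiency parts of our theorems. The main work is in the necessity parts.

## 3 Characterizations of the Bishop–Phelps property

In this section, we give two constructions of supportless sets and then show that they account for every failure of the Bishop–Phelps theorem in $Y$. The first shares with Peck's example [10] the idea of using nonreflexivity at infinitely many levels, but it needs no product structure.

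**Lemma 3.1** *Let $A\subset Y$ be closed and convex. Suppose that, for every seminorm $p$, the set $A$ contains a bounded $p$-Cauchy sequence with no weak cluster point. Then:*

(i) *$A$ contains a bounded supportless set.*

(ii) *For every bounded set $B\subset Y$ containing $0$, there is a bounded convex set $C_0\subset Y$ with more than one point and the following property. Suppose that $\mu\in Y^*$, $c^\nu\in C_0$, $\mu(c^\nu)\to\sigma_{C_0}(\mu)$, and $c^\nu+w^\nu$ converges for some sequence $(w^\nu)$ in a positive multiple of $B$. Then $\mu$ vanishes on $B\cup C_0$.*

*Proof* **Step 1. The sequences.** Given a seminorm $p_n$, take a sequence as in the hypothesis. Apply Lemma 2.3 to its tails and to one of its weak\* cluster points, and then choose $p_{n+1}$ large enough. By induction we obtain a fundamental sequence $(p_n)$, bounded $p_n$-Cauchy sequences $(x_{n,j})_{j\ge1}$ in $A$, and functionals $g_{n,i}$ with
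$$|g_{n,i}|\le p_{n+1},\qquad g_{n,i}(x_{n,j})=0\ \ (j<i),\qquad g_{n,i}(x_{n,j})\ge1\ \ (j\ge i).\tag{1}$$
Choose $t_n\in(0,1]$ with $t_n\sup_jp_n(x_{n,j})\le1$. Then the set $T=\{t_nx_{n,j}\mid n,j\ge1\}$ is bounded.

**Step 2. The set $C_0$.** Let $D\ne\{0\}$ be a bounded convex set containing $0$, and let $\delta_n>0$. These will be specified in Steps 5 and 6, in terms of the data of Step 1. Once they are chosen, we pass for each $n$ to a subsequence in $j$, and to the same subsequence in $i$, so that (1) persists and
$$\delta_n\,p_n(x_{n,j}-x_{n,l})\le4^{-n-j}\qquad(l\ge j).\tag{2}$$
Put $k_{n,j}=\delta_n(x_{n,j}-x_{n,1})$. Let $\Lambda$ be the set of arrays $\lambda=(\lambda_{n,j})$ of nonnegative numbers with $\sum_j\lambda_{n,j}=1$ for each $n$. Define
$$u_n(\lambda)=\sum_j\lambda_{n,j}k_{n,j},\qquad h(\lambda)=\sum_{n,j}2^{-n-j}\lambda_{n,j}\le\frac12,$$
$$C_0=\Big\{\sum_nu_n(\lambda)+(1-h(\lambda))d\ \Big|\ \lambda\in\Lambda,\ d\in D\Big\}.$$
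Each $u_n$ has bounded range, and $p_n(u_n(\lambda))\le4^{-n}$. So the series converges and $C_0$ is bounded. The set $C_0$ is convex because $u_n$ and $h$ are affine, and it has more than one point.

**Step 3. Maximizing sequences lose mass.** Let $\mu\in Y^*$ satisfy $t:=\sigma_D(\mu)>0$. Put
$$\alpha_{n,j}=\mu(k_{n,j})-t2^{-n-j},\qquad\alpha_n=\sup_j\alpha_{n,j}.$$
We have $\sum_n\sup_j|\alpha_{n,j}|<\infty$. Maximizing first over $d$ and then over $\lambda$ gives $\sigma_{C_0}(\mu)=t+\sum_n\alpha_n$.

Let $c^\nu\in C_0$ satisfy $\mu(c^\nu)\to\sigma_{C_0}(\mu)$, and let $\lambda^\nu$ be corresponding arrays. Then
$$\sum_{n,j}\lambda^\nu_{n,j}(\alpha_n-\alpha_{n,j})\longrightarrow0 .\tag{3}$$
Suppose $n$ is so large that $|\mu|\le p_n$ and $2^{-n}<t$. By (2), the limit $\beta_n=\lim_j\mu(k_{n,j})$ exists and
$$\alpha_{n,j}\le\beta_n+4^{-n-j}-t2^{-n-j}<\beta_n=\lim_l\alpha_{n,l}\le\alpha_n .$$
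Hence (3) gives $\lambda^\nu_{n,j}\to0$ for every $j$.

Pass to a subsequence in $\nu$ along which all $\lambda^\nu_{n,j}$ converge, and define the lost masses
$$m_n=1-\sum_j\lim_\nu\lambda^\nu_{n,j}\in[0,1].$$
We have shown that $m_n=1$ for all large $n$. Write $u_n^\nu=u_n(\lambda^\nu)$, so that $c^\nu=\sum_nu_n^\nu+d^\nu$ with $d^\nu\in D$.

**Step 4. Detecting the lost mass.** Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $g_n$ be the pointwise limit of $(g_{n,i})_i$ along $\mathcal U$. For a bounded sequence $y=(y^\nu)$ in $Y$, put
$$\Phi_n(y)=\lim_{i,\mathcal U}\ \lim_{\nu,\mathcal U}\ (g_{n,i}-g_n)(y^\nu).$$
Then $\Phi_n$ is linear and $|\Phi_n(y)|\le2\sup_\nu p_{n+1}(y^\nu)$. Moreover, $\Phi_n(y)=0$ whenever $\{y^\nu\}$ is $p_{n+1}$-precompact. Indeed, in that case the image of $y^\nu$ converges along $\mathcal U$ in $Y_{p_{n+1}}$, and $g_{n,i}-g_n\to0$ along $\mathcal U$ pointwise on that space.

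By (1), $g_n(x_{n,j})=0$ for all $j$, and
$$g_{n,i}\Big(\sum_j\lambda^\nu_{n,j}x_{n,j}\Big)\ge1-\sum_{j<i}\lambda^\nu_{n,j}.$$
Since $\Phi_n$ vanishes on constant sequences, it follows that $\Phi_n((u_n^\nu))\ge\delta_nm_n$.

For $l>n$, the sequence $(k_{l,j})_j$ is $p_{n+1}$-Cauchy, so its closed convex hull is $p_{n+1}$-precompact. Also $p_{n+1}(u_l^\nu)\le4^{-l}$. Therefore the sums $\sum_{l>n}u_l^\nu$ form a $p_{n+1}$-precompact set, and
$$\Phi_n((c^\nu))\ge\delta_nm_n+\Phi_n((d^\nu))+\sum_{l<n}\Phi_n((u_l^\nu)).\tag{4}$$

**Step 5. Proof of (i).** We may assume from the outset that $0\in A$. Let $A_0\subset A$ be the closed convex hull of $T\cup\{0\}$. It is bounded and separable. Take $a\in\operatorname{qri}A_0$ by Lemma 2.2, and a dense sequence $(a_i)$ in $A_0$. Choose
$$D=\operatorname{cl}\operatorname{conv}\Big\{\frac{a_i-a}{2i}\ \Big|\ i\ge1\Big\},\qquad\delta_n=2^{-n-1}t_n .$$
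As the closed convex hull of a null sequence, $D$ is compact and contains $0$. Also $D\subset\frac12(A_0-a)$. With $b=\frac a2+\sum_n\delta_nx_{n,1}$ we have $b+C_0\subset\frac12A_0+\frac12A_0=A_0$. Let $C=b+\operatorname{cl}C_0\subset A_0$.

Suppose $\mu$ attains its supremum on $C$. Then there is a convergent maximizing sequence $(c^\nu)$ in $C_0$. Assume $\sigma_D(\mu)>0$, and let $n$ be the least index with $m_n>0$. For $l<n$ no mass is lost, so $(\lambda^\nu_{l,j})_j$ converges in $\ell^1$ and $u_l^\nu$ converges in $Y$. Since $D$ is compact, (4) becomes $0\ge\delta_nm_n$, a contradiction.

Thus $\sigma_D(\mu)=0$, which means that $a$ maximizes $\mu$ over $A_0$. As $a\in\operatorname{qri}A_0$, the functional $\mu$ is constant on $A_0$, hence on $C$. So $C=\operatorname{qri}C$. Being bounded with more than one point, $C$ is not affine.

**Step 6. Proof of (ii).** Let $D$ be the absolutely convex hull of $B\cup T$, and choose inductively
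$$\delta_n>2n\sup_Dp_{n+1}+4\sum_{l<n}\delta_l\sup_jp_{n+1}(x_{l,j}).$$
This inequality survives the passage to subsequences in Step 2. Let $\mu$, $c^\nu$ and $w^\nu\in rB$ be as in (ii). If $\sigma_D(\mu)>0$, take $n\ge r+1$ with $m_n=1$. By (4),
$$0=\Phi_n((c^\nu+w^\nu))\ge\delta_n-2(r+1)\sup_Dp_{n+1}-4\sum_{l<n}\delta_l\sup_jp_{n+1}(x_{l,j})>0 .$$
Hence $\sigma_D(\mu)=0$. Since $D$ is symmetric, $\mu$ vanishes on $D$. So it vanishes on $B$, on all $x_{n,j}$, and on $C_0$. □

The second construction exploits unboundedness.

**Lemma 3.2** *Let $K$ be a convex cone, and let $A$ be a closed convex set with $A+K=A$ and $0\in\operatorname{qri}A$. Suppose that for every seminorm $p$, some $f\in K^+$ is unbounded above on $A\cap\{p\le1\}$. Then $A$ contains a supportless set $C$ with $C+K=C$.*

*Proof* Choose inductively a fundamental sequence $(p_n)$ and $f_n\in K^+$ such that $f_n$ is unbounded above on $A\cap\{p_n\le1\}$ and $|f_n|\le p_{n+1}$. Put
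$$\gamma_l(x)=\sup\{\mu(x)\mid|\mu|\le p_l,\ \sigma_A(\mu)\le1\}.$$
The function $\gamma_l$ is nonnegative, sublinear and $p_l$-continuous, and $\gamma_l\le1$ on $A$. Every $\mu$ in its definition is nonpositive on $K$, so $\gamma_l(x+k)\le\gamma_l(x)$ for $k\in K$. Therefore
$$C=\Big\{x\in A\ \Big|\ \gamma_l(x)+\sum_{n\ge l}e^{-f_n(x)}\le1\text{ for all }l\ge1\Big\}$$
is closed and convex, and $C+K=C$. For each $m$ it is contained in
$$W_m=\Big\{x\in A\ \Big|\ \gamma_l(x)+\sum_{l\le n<m}e^{-f_n(x)}<1\text{ for }l=1,\dots,m\Big\}.$$
The $m$ functions defining $W_m$ are $p_m$-continuous.

We first show that, for $x\in A$, $m\ge1$, $\varepsilon\in(0,1)$ and real numbers $R_n$, there is $x'\in A$ with
$$p_m(x'-x)<\varepsilon,\qquad f_n(x')\ge R_n\quad(n\ge m).\tag{5}$$
Start with $x_m=x$. Given $x_n\in A$, choose $s\in(0,1)$ with $s(1+p_n(x_n))<2^{-n}\varepsilon$. Then choose $a\in A$ with $p_n(a)\le1$ such that $x_{n+1}=(1-s)x_n+sa$ satisfies $f_n(x_{n+1})\ge R_n+1$. Since $p_n(x_{n+1}-x_n)<2^{-n}\varepsilon$, the sequence converges to some $x'\in A$ with $p_m(x'-x)<\varepsilon$. Also $|f_n(x'-x_{n+1})|\le p_{n+1}(x'-x_{n+1})<1$. This proves (5).

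Next we show that $C$ is $p_m$-dense in $W_m$. Let $x\in W_m$. There is $\eta>0$ such that, for all small $\varepsilon$, the functions defining $W_m$ are less than $1-\eta$ on $\{y\mid p_m(y-x)<2\varepsilon\}$. Take $r\in(0,1)$ with $(1-r)p_m(x)<\varepsilon$. By (5) there is $x'\in A$ with $p_m(x'-x)<\varepsilon$ and
$$\sum_{n\ge m}e^{-rf_n(x')}\le\min\{\eta,1-r\}.$$
Then $y=rx'\in A$ and $p_m(y-x)<2\varepsilon$. The inequalities defining $C$ hold at $y$ for $l\le m$ by the choice of $\eta$. They hold for $l>m$ because $\gamma_l(y)\le r$. So $y\in C$. In particular $C\ne\emptyset$, since $0\in W_1$.

Now let $x\in C$ maximize $\mu$ over $C$, and take $m$ with $|\mu|\le p_m$. By density, $x$ maximizes $\mu$ over $W_m$. This set is relatively open in the convex set $A$, so $\mu(x)=\sigma_A(\mu)$. If this number were positive, the functional $\mu/\mu(x)$ would give $\gamma_l(x)\ge1$ for large $l$, contrary to $x\in W_l$. Hence $\sigma_A(\mu)=0$, and $\mu$ vanishes on $A$ because $0\in\operatorname{qri}A$.

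Thus $C=\operatorname{qri}C$. The same argument shows that $f_1$ is not constant on $C$, since it does not vanish on $A$. As $f_1\ge0$ on $C$, the set $C$ is not affine. □

**Theorem 3.1** *For a nonempty closed convex subset $A$ of a Fréchet space, the following statements are equivalent:*

(i) *some seminorm controls $A$;*

(ii) *every nonempty closed convex subset of $A$ has* (BP1);

(iii) *every nonempty closed convex subset of $A$ has* (BP2);

(iv) *$A$ contains no supportless set.*

*Proof* Let $p$ control $A$, and let $C\subset A$ be nonempty, closed and convex. For $q\ge p$, a $q$-Cauchy sequence $(x_j)$ in $C$ has a weak cluster point $x\in C$. Weak lower semicontinuity of $q$ gives $q(x_j-x)\to0$. Hence $\pi_q(C)$ is complete, and so it is closed in $Y_q$.

If $\mu$ is bounded above on $C$, take $q\ge\max\{p,|\mu|\}$. By Lemma 2.1 in $Y_q$, there are $\mu_n$ attaining their supremum on $C$ with $|\mu_n-\mu|\le q/n$. This proves (iii).

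To prove (ii), we translate so that $0\in C$ and replace $Y$ by the closed span of $C$. Functionals on this span extend by the Hahn–Banach theorem. Let $x$ be a boundary point of $C$, let $q\ge p$ and let $\varepsilon>0$. Choose $y\notin C$ with $q(y-x)<\varepsilon$, and then $q'\ge q$ with $\pi_{q'}y\notin\pi_{q'}(C)$. For some $w\in[x,y]$, the point $\pi_{q'}w$ is on the boundary of $\pi_{q'}(C)$. Lemma 2.1 gives $c\in C$ with $q'(c-w)<\varepsilon$ which maximizes a nonzero functional over $C$. This functional is nonconstant on $C$, and $q(c-x)<2\varepsilon$. This proves (ii).

By Remark 2.1, each of (ii) and (iii) implies (iv). Finally, suppose that (i) fails. We distinguish two cases.

*Case 1: for some $p_0$, all $p_0$-bounded subsets of $A$ are bounded.* For each $p\ge p_0$ there is a $p$-Cauchy sequence in $A$ without a weak cluster point, and this sequence is bounded. By Lemma 3.1(i), statement (iv) fails.

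*Case 2: there is no such $p_0$.* For each term $p_n$ of a fundamental sequence, choose an unbounded $p_n$-bounded sequence in $A$. Let $A_0$ be the closed convex hull of all these sequences, and take $a\in\operatorname{qri}A_0$. Contracting the sequences towards $a$, we see that $(A_0-a)\cap\{p\le1\}$ is unbounded for every $p$. Since weakly bounded sets are bounded, some functional is unbounded above on it. Lemma 3.2, applied to $A_0-a$ and $K=\{0\}$, shows that (iv) fails. □

We can now characterize the spaces.

**Theorem 3.2** *For a Fréchet space $Y$, the following statements are equivalent:*

(i) *$Y^{**}/Y$ admits a continuous norm;*

(ii) *every nonempty bounded closed convex subset of $Y$ has* (BP1) *and* (BP2);

(iii) *$Y$ contains no bounded supportless set;*

(iv) *every proper lower semicontinuous convex function on $Y$ with bounded domain has a subgradient at some point.*

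*Moreover, $Y$ contains a nonempty bounded closed convex set $C$ with $C=\operatorname{qi}C$ if and only if* (i) *fails and some bounded subset of $Y$ has dense linear span.*

*Proof* Lemma 2.4 and Theorem 3.1 give (i)⇒(ii), and Remark 2.1 gives (ii)⇒(iii). If (i) fails, then by Lemma 2.4 the hypothesis of Lemma 3.1 holds for $A=Y$. So (iii) fails.

(i)⇒(iv). Let $p$ control all bounded sets, and let $f$ be as in (iv). It has a continuous affine minorant, so it is bounded below. Define a proper convex function on $Y_p$ by
$$f_p(w)=\inf\{f(x)\mid\pi_px=w\}.$$
If $\pi_px_j\to w$ and $f(x_j)\to\alpha<\infty$, then $(x_j)$ has a weak cluster point $x$, and $\pi_px=w$, $f(x)\le\alpha$. So $f_p$ is lower semicontinuous, and the infimum is attained when finite. By the Brøndsted–Rockafellar theorem [18], a proper lower semicontinuous convex function on a Banach space has a subgradient somewhere. Let $\mu\in\partial f_p(w)$, and let $x$ attain the infimum for $w$. Then $\mu\circ\pi_p\in\partial f(x)$.

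(iv)⇒(iii). Suppose $C$ is bounded and supportless. Take a nonzero $v\in C-C$ and $\varphi\in Y^*$ with $\varphi(v)=1$, and put $Py=y-\varphi(y)v$. Define
$$f(y)=\inf\{t\mid y+tv\in C\}\quad(y\in\ker\varphi),$$
and $f=+\infty$ elsewhere. The admissible $t$ lie in the bounded set $\varphi(C)$. Hence $f$ is proper, convex and lower semicontinuous, the infimum is attained when finite, and the domain $P(C)$ is bounded. If $\mu\in\partial f(y_0)$, then for $c\in C$,
$$\varphi(c)\ge f(Pc)\ge f(y_0)+\mu(Pc-y_0).$$
So $\mu\circ P-\varphi$ attains its supremum on $C$ at $y_0+f(y_0)v$. It takes the value $-1$ at $v$, so it is nonconstant on $C$. This is impossible, and (iv) fails.

For the last assertion, a nonempty bounded closed convex set with $C=\operatorname{qi}C$ is supportless and has dense span. Conversely, suppose (i) fails and $B\ni0$ is bounded with dense span. Take $C_0$ from Lemma 3.1(ii). Using $w^\nu=0$, we see that a functional attaining its supremum on $\operatorname{cl}C_0$ vanishes on $B$, and so is zero. □

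**Example 3.1** For a product $Y=\prod_nX_n$ of Banach spaces, $Y^{**}/Y=\prod_nX_n^{**}/X_n$. Condition (i) fails exactly when infinitely many $X_n$ are nonreflexive, in agreement with Peck's theorem.

**Example 3.2** Let $Y=C(\mathbb R)\cap L^1(\mathbb R)$ with the norms $p_n(x)=\|x\|_1+\max_{[-n,n]}|x|$. Since $Y$ has a continuous norm, it contains no infinite product of nonzero spaces. For fixed $n$, the functions
$$x_j(t)=\max\{0,\,1-j|t-n-1|\}$$
form a bounded sequence with $p_n(x_j)=1/j$. Their pointwise limit is discontinuous, so they have no weak cluster point. Hence $Y$ contains a bounded supportless set.

**Example 3.3** Let $Y$ be the space of smooth functions on $\mathbb R$ that are bounded together with all their derivatives. It is neither normable nor reflexive. The Landau–Kolmogorov inequalities $\|x^{(k)}\|_\infty^2\le c_k\|x\|_\infty\|x^{(2k)}\|_\infty$ show that every bounded, uniformly Cauchy sequence converges in $Y$. So every nonempty bounded closed convex subset of $Y$ has (BP1) and (BP2).

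We turn to improvement sets.

**Theorem 3.3** *Let $K$ be a closed normal convex cone in a Fréchet space $Y$, with $\operatorname{qri}K\ne\emptyset$. The following statements are equivalent:*

(i) *$K$ is locally bounded and $Y^{**}/Y$ admits a continuous norm;*

(ii) *every $K$-bounded closed convex improvement set has* (BP1) *and* (BP2);

(iii) *no $K$-bounded closed convex improvement set is supportless.*

*If $\operatorname{qi}K\ne\emptyset$, then* (iii) *says that $\operatorname{qi}E\ne E$ for every such improvement set $E$.*

*Proof* (i)⇒(ii). Take $p$ which controls all bounded sets and for which $K\cap\{p\le1\}$ is bounded. Let $(y_j)$ be a $p$-Cauchy sequence in a $K$-bounded set, and let $q\ge p$. Write $y_j=u_j+k_j$ with $k_j\in K$ and $\sup_jq(u_j)<\infty$. Then $(k_j)$ is $p$-bounded, hence bounded, and so $(y_j)$ is $q$-bounded. Thus $(y_j)$ is bounded and has a weak cluster point. So $p$ controls every $K$-bounded set, and Theorem 3.1 applies.

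(ii)⇒(iii) follows from Remark 2.1.

(iii)⇒(i). Suppose (i) fails. It suffices to find a $K$-bounded supportless set $E$ with $E+K=E$, since a translate of it avoids $0$.

Assume first that $K$ is not locally bounded. For every $p$, some functional is unbounded on $K\cap\{p\le1\}$. Since $Y^*=K^+-K^+$, some element of $K^+$ is unbounded above there. Take $k_0\in\operatorname{qri}K$. Lemma 3.2, applied to $A=K-k_0\supset K$, gives the required set.

Assume now that $B=K\cap\{p\le1\}$ is bounded for some $p$. Then $Y^{**}/Y$ has no continuous norm. Take $C_0$ from Lemma 3.1(ii) with $A=Y$, and put $E=\operatorname{cl}(C_0+K)$. This set is closed, convex and $K$-bounded, and $E+K=E$. It has more than one point. It contains no line, since $K^+$ separates points and its elements are bounded below on $E$. So $E$ is not affine.

Let $y\in E$ maximize $\mu$ over $E$. Then $\mu\le0$ on $K$ and $\mu(y)=\sigma_{C_0}(\mu)$. Write $y=\lim(c^\nu+w^\nu)$ with $c^\nu\in C_0$ and $w^\nu\in K$. The sequence $(w^\nu)$ is bounded, so it lies in a multiple of $B$. Since $\mu(c^\nu)\ge\mu(c^\nu+w^\nu)$, we have $\mu(c^\nu)\to\sigma_{C_0}(\mu)$. By Lemma 3.1(ii), $\mu$ vanishes on $B\cup C_0$, and hence on $E$. Thus $E$ is supportless.

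Finally, let $\operatorname{qi}K\ne\emptyset$ and let $E$ be a closed convex improvement set. Then $E+\operatorname{qi}K\subset\operatorname{qi}E$ by [6, Lemma 3.1]. So $\operatorname{qi}E=\operatorname{qri}E$ and the closed affine hull of $E$ is $Y\neq E$. This gives the last assertion. □

## 4 Applications in vector optimization

In this section, $K$ is a closed normal convex cone with $\operatorname{qi}K\ne\emptyset$ in the Fréchet space $Y$. Consider
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to }x\in S,$$
where $F:S\rightrightarrows Y$ and $F(S)\ne\emptyset$. For $\mu\in K^+\setminus\{0\}$, let $(\mathrm{VP})_\mu$ be the problem of minimizing $\mu$ over $F(S)$. We call it *solvable* if its infimum is attained.

**Definition 4.1** [6] Let $E$ be a convex improvement set, $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is *weak $E$-efficient* if $(\bar y-\operatorname{qi}E)\cap F(S)=\emptyset$. It is *optimal for $(\mathrm{VP})_\mu$ with respect to $E$* if $\mu(y-\bar y)\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$.

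**Assumption (N)** $K$ is locally bounded and $Y^{**}/Y$ admits a continuous norm.

The hypotheses of the next theorem do not involve $\bar y$. Neither the closedness of a generated cone nor Assumption (Q) of [6], namely $\operatorname{qi}E\subset E+\operatorname{qi}K$, is required. In exchange, the conclusion allows a passage to the limit.

**Theorem 4.1** *Let Assumption* (N) *hold. Let $E$ be a closed convex improvement set or $E=K\setminus\{0\}$, and suppose that $G=F(S)+\operatorname{cl}E$ is closed, convex and $K$-bounded. Then:*

(i) *The $\mu\in K^+\setminus\{0\}$ for which $(\mathrm{VP})_\mu$ is solvable are strongly dense in $K^+$.*

(ii) *Let $(\bar x,\bar y)$ be weak $E$-efficient. Then either it is optimal for some $(\mathrm{VP})_\mu$ with respect to $E$, or $\bar y=\lim(y_n+e_n)$, where $y_n$ and $e_n$ minimize the same $\mu_n\in K^+\setminus\{0\}$ over $F(S)$ and $\operatorname{cl}E$, respectively.*

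*Proof* We have $G+K=G$, and every element of $K^+\neq\{0\}$ is bounded below on $G$. So a translate of $G$ is an improvement set, and $G$ has (BP1) and (BP2) by Theorem 3.3. Suppose a functional attains its infimum over $G$ at $y+e$, with $y\in F(S)$ and $e\in\operatorname{cl}E$. Then it belongs to $K^+$, and $y$ and $e$ minimize it over $F(S)$ and $\operatorname{cl}E$. Thus (BP2) gives (i).

If $\bar y\notin G$, separation gives $\mu\in K^+\setminus\{0\}$ with $\mu(\bar y)\le\inf_G\mu$. This is the first alternative in (ii).

Let $\bar y\in G$, and take $k\in\operatorname{qi}K$. If $\bar y$ were interior to $G$, then $\bar y-tk\in G$ for some $t>0$. For both kinds of $E$ we have $\operatorname{cl}E+\operatorname{qi}K\subset\operatorname{qi}E$, so $\bar y\in F(S)+\operatorname{qi}E$. This contradicts weak $E$-efficiency. Hence $\bar y$ is a boundary point of $G$. The closed affine hull of $G$ is $Y$, so (BP1) gives the second alternative. □

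**Theorem 4.2** *Assumption* (N) *holds if and only if every problem* (VP) *with $F(S)+K$ closed, convex and $K$-bounded has at least one solvable scalarization $(\mathrm{VP})_\mu$.*

*Suppose that* (N) *fails and that bounded $K$-decreasing sequences in $Y$ converge. Then there is such a problem with no solvable scalarization, although every feasible value is dominated by a $K$-minimal one.*

*Proof* Under (N), apply Theorem 4.1(i) with $E=K\setminus\{0\}$. If (N) fails, Theorem 3.3 gives a $K$-bounded closed convex improvement set $G$ with $G=\operatorname{qi}G$. Take $S=G$ and $F(x)=\{x\}$. No nonzero functional attains its infimum on $F(S)=F(S)+K=G$.

For $y\in G$, every element of $K^+$ is bounded on $G\cap(y-K)$. Since $Y^*=K^+-K^+$, this set is bounded. Suppose bounded decreasing sequences converge. A chain in this set, regarded as a decreasing net, is then Cauchy, since otherwise it would contain a decreasing sequence that is not Cauchy. Its limit is a lower bound in $G\cap(y-K)$. Zorn's lemma gives a minimal point of $G$ below $y$. □

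**Remark 4.1** In the last situation take $E=K\setminus\{0\}$. This set satisfies Assumption (Q), and $\operatorname{cone}(F(S)-\bar y+E)$ is convex for every $\bar y$. Each minimal point is weak $E$-efficient. None is optimal for any $(\mathrm{VP})_\mu$ with respect to $E$, since $\sigma_{-E}(\mu)=0$. So without closedness of the generated cone, Theorems 4.1 and 4.2 of [6] can fail at all efficient points of one problem simultaneously.

**Example 4.1** Let $Y=\mathbb R^{\mathbb N}$, which is reflexive. The cone $K=\{y\mid|y_n|\le y_1\text{ for all }n\}$ is closed, normal and locally bounded. Its interior is empty, and $(1,0,0,\dots)\in\operatorname{qi}K$. So Theorem 4.1 applies.

The cone $\mathbb R^{\mathbb N}_+$ is not locally bounded. For this cone one can take
$$G=\Big\{y\ \Big|\ y_n>0\text{ for all }n,\ \sum_n1/y_n\le1\Big\}.$$
This is a closed convex improvement set, and its minimal points are those with $\sum_n1/y_n=1$. Its projections onto finitely many coordinates are open, so $G=\operatorname{qi}G$.

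More generally, the positive cone of a Fréchet lattice is locally bounded only if the lattice is normable, as the decomposition $y=y^+-y^-$ shows. So, among Fréchet lattices whose positive cone has nonempty quasi interior, Assumption (N) holds exactly for the normable ones.

## 5 Concluding remarks

We have shown that the Bishop–Phelps theorem for bounded sets holds in a real Fréchet space exactly when $Y^{**}/Y$ has a continuous norm. We have also obtained the corresponding criteria for the subsets of a given closed convex set, and for $K$-bounded closed convex improvement sets of closed normal cones with nonempty quasi relative interior.

Normality cannot simply be omitted from Theorem 3.3. A closed half-space in a nonnormable space is not locally bounded, yet all its closed convex improvement sets have support points. A criterion for arbitrary closed cones remains to be found. Our constructions also use a countable fundamental system of seminorms, and we do not know the answer for complete locally convex spaces that are not metrizable.
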